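# A Sharp Threshold for Fitting Pairwise Random Fields to Weakly Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of fitting a random field with all pair features to a set of training samples by maximum likelihood. The samples need not come from a field of this form. We assume that all letter frequencies are bounded below, and that the data are weakly correlated in the sense that their correlation matrix has no eigenvalue below $1-c/\log n$. Here $n$ is the number of vertices and $c$ is a small constant.

For such data the worst-case cost changes abruptly at an explicit value of the largest eigenvalue. If the rarest letter has frequency $p$, this value is
$$\lambda_c(p)=\Big(1-\frac{2p(1-p)}{1-2p}\log\frac{1-p}{p}\Big)^{-1}.$$
When the largest eigenvalue is a fixed distance below $\lambda_c(p)$, the optimal weights are finite, they are close in operator norm to the linear response formula, and the field can be fitted and sampled in polynomial time. When it is allowed to exceed $\lambda_c(p)$ by any fixed amount, maximizing the log-likelihood per sample to within one nat is NP-hard.

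## 1. Introduction

In this paper we give a test, computed from the training data, that guarantees that a pairwise random field can be fitted to those data efficiently. We also show that the threshold in the test cannot be raised.

The question comes from the method of Della Pietra, Della Pietra and Lafferty [8]. They prove that the maximum likelihood field is unique and that iterative scaling converges to it, and they obtain the required expectations by Gibbs sampling. The method is practical only if the fitted fields can be sampled. Known conditions for this refer to the weights, which are the unknowns of the problem.

As an illustration, suppose that we record which of $n$ words occur in each document of a corpus, and that each word occurs in 10% of the documents. Hidden topics make the words dependent. Any two words are only slightly correlated, but many words respond to the same topic, so the correlation matrix $R$ has eigenvalues well above one. We wish to find the maximum entropy distribution with the observed frequencies of words and word pairs. How strong can the topics be before this becomes intractable?

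Provided that the smallest eigenvalue is close enough to one, a largest eigenvalue of at most $1.97$ guarantees that the field can be found in polynomial time. If we allow $1.99$, the problem is NP-hard. The critical value depends on the frequency $p$ as follows.

| $p$ | 0.5 | 0.4 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $\lambda_c(p)$ | $\infty$ | 37.2 | 5.68 | 1.98 | 1.10 |

The threshold is caused by configurations that need never appear in the corpus. A Gaussian approximation suggests the pair weights $I-R^{-1}$. These weights can also create a distant state in which a group of rare words becomes common. Below the threshold all such states together have negligible probability. Above it they can dominate, and the correct weights then depend on whether one exists.

Our argument has three parts. First we write the field as a mixture of product distributions, and show that below the threshold the mixing density is close to a log-concave one. This gives a sampler. Next we show that the inverse correlation matrix of such a field nearly determines its weights, and we use a fixed point theorem to match the data exactly. Finally we encode the clique problem in the distant states just above the threshold.

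Section 2 describes the fields and states the two theorems. Section 3 constructs the sampler, Section 4 treats parameter estimation, and Section 5 proves hardness. In Section 6 we discuss earlier work and the limits of our results.

## 2. The Estimation Problem

In this section we fix notation, introduce the constant that determines the threshold, and state the results.

*2.1 Form of the fields.* Let $\mathcal A$ be an alphabet of $k+1\ge2$ letters, let $n\ge2$, and let $\tilde p$ be a distribution on $\Omega=\mathcal A^n$. As in [8], $q[f]$ is an expectation, $f\circ q$ is the distribution proportional to $e^fq$, and $D$ is the Kullback-Leibler divergence. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.

Let $\pi_i$ be the marginal of $\tilde p$ at vertex $i$, and put $q_0=\prod_i\pi_i$. We assume that the smallest letter frequency $p_i$ of $\pi_i$ is at least a constant $p_0>0$. Choose $y_i:\mathcal A\to\mathbf R^k$ with
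$$\pi_i[y_i]=0,\qquad \pi_i[y_iy_i^T]=I.$$
Then $|y_i|^2\le1/p_0$, and every function of the letter $\omega_i$ is affine in $y_i$. With $y=(y_1,\dots,y_n)$, the *correlation matrix* of the data is
$$R=\tilde p[yy^T].$$
Its diagonal $k\times k$ blocks are the identity, and its spectrum does not depend on the choice of the $y_i$.

Call a symmetric matrix *hollow* if its diagonal blocks vanish. A *pair field* is a distribution
$$q_{J,h}=\big(\tfrac12y^TJy+h\cdot y\big)\circ q_0,\qquad J\text{ hollow}.$$
These are exactly the fields whose features are all letter indicators and all conjunctions of two of them. For two letters they are the Boltzmann machines [1] without hidden units.

By [8, Proposition 4.2], a unique $q_\star$ in the closure of this family minimizes $D(\tilde p\,\|\,q)$. It is the only member of the closure satisfying
$$q_\star[y]=0,\qquad q_\star[yy^T]=R.\tag{2.1}$$

*2.2 The threshold.* For $0<p<1/2$ define
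$$\theta(p)=\frac{2p(1-p)}{1-2p}\log\frac{1-p}{p}=1-\sum_{j\ge1}\frac{2(1-2p)^{2j}}{4j^2-1},\qquad \lambda_c(p)=\frac1{1-\theta(p)}.$$
The series shows that $\theta$ increases to $\theta(1/2)=1$. Put $\theta_i=\theta(p_i)$, and let $\Theta$ be the block diagonal matrix with blocks $\theta_iI$. Let
$$L_i(u)=\log\pi_i[e^{u\cdot y_i}].$$
The first three derivatives of $L_i$ are bounded in terms of $p_0$. At the origin $L_i$ and its gradient vanish, and its Hessian is $I$.

The following is the inequality of Kearns and Saul [13, 4]. We include a proof because we need its equality cases and its extension to larger alphabets.

**Lemma 2.1.**

*(1) Let $\ell$ be the logarithmic moment generating function of the standardized indicator of an event of probability $p<1/2$. Then $z^2/(2\theta(p))-\ell(z)$ is non-negative. It vanishes only at $0$ and at one point $z_*>0$, and its second derivative is positive at both.*

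*(2) $L_i(u)\le|u|^2/(2\theta_i)$ for all $u\in\mathbf R^k$.*

*Proof.* Write $1-2p=m=\tanh b$ and $t=z/\sqrt{1-m^2}-b$. Then $\theta(p)=(1-m^2)b/m$, and the function in (1) equals
$$\frac m{2b}(t^2-b^2)-\log\cosh t+\log\cosh b.$$
Its derivative in $t$ is $t\,(\tanh b/b-\tanh t/t)$. Since $\tanh t/t$ decreases strictly in $|t|$, the minimum is zero and is attained only at $t=\pm b$. The second derivative there is $(m/b)(1-\theta(p))>0$.

For (2), let $u\ne0$ and maximize $\pi_i[e^f]$ subject to $\pi_i[f]=0$ and $\pi_i[f^2]=|u|^2$. By the Lagrange condition, $e^f$ agrees with an affine function of $f$ at every letter. Hence a maximizer takes two values, and is a multiple of the standardized indicator of an event of probability $p\in[p_i,1/2]$. Apply (1), or $\log\cosh z\le z^2/2$ when $p=1/2$, and use $\theta(p)\ge\theta_i$. □

*2.3 The two theorems.* In the algorithms we count arithmetic operations, elementary functions and random numbers at unit cost.

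**Theorem 2.2.** *For $p_0>0$ and $0<\delta<1$ there are constants $c,C>0$ with the following property. Suppose that all letter frequencies are at least $p_0$, and that for some $0<a\le c/\log n$,*
$$(1-a)I\ \preceq\ R\ \preceq\ \big(I-(1-\delta)\Theta\big)^{-1}.\tag{2.2}$$

*(1) The distribution $q_\star$ is a pair field with finite weights, and its pair weights satisfy $\|J_\star-(I-R^{-1})\|\le Ca$.*

*(2) Given the marginals, $R$ and $\varepsilon>0$, a randomized algorithm finds, with probability at least $2/3$, a pair field $q$ with*
$$D(\tilde p\,\|\,q)\le D(\tilde p\,\|\,q_\star)+\varepsilon.$$
*This field can be sampled to within $\varepsilon$ in total variation. For fixed $p_0$ and $\delta$, both tasks take time polynomial in $n$ and $1/\varepsilon$.*

**Theorem 2.3.** *Let $\pi$ be a distribution on $\mathcal A$ with positive rational frequencies, the smallest being $p<1/2$, and let $\lambda>\lambda_c(p)$. Consider lists of training samples for which every marginal is $\pi$ and the spectrum of $R$ lies in $[1-n^{-1/2},\lambda]$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, for every such list and with probability at least $2/3$, the weights of a pair field $q$ with*
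$$D(\tilde p\,\|\,q)\le D(\tilde p\,\|\,q_\star)+1.$$

If all frequencies are at least $p$ and $\|R\|\le\lambda<\lambda_c(p)$, then the upper bound in (2.2) holds for some $\delta$ depending only on $p$ and $\lambda$. The two theorems therefore meet at $\lambda_c(p)$.

The lower bound in (2.2) holds whenever the letters are independent given a hidden variable that explains at most a fraction $a$ of the variance of any function of one letter. In that case $R$ is the sum of a block diagonal matrix that is at least $(1-a)I$ and a positive semidefinite matrix.

## 3. Sampling the Field

In this section and the next, $c$ and $C$ denote positive constants depending only on $p_0$ and $\delta$. Call a hollow matrix $J$ *admissible with shift* $\alpha$ if $A=J+\alpha I$ satisfies
$$0\preceq A\preceq(1-\delta)\Theta,\qquad 0<\alpha\le c_1/\log n,\tag{3.1}$$
where $c_1$ is a sufficiently small constant.

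A quantity is *negligible* if it is at most $e^{-c/\alpha}$, with $c$ independent of $c_1$. Since $n\le e^{c_1/\alpha}$, a negligible quantity remains negligible when multiplied by a constant or by a fixed power of $n$ or $1/\alpha$, provided that $c_1$ is small enough. We use this finitely many times.

Because $|y_i|^2$ is affine in $y_i$, the fields with pair weights $J$ can be written as
$$q^w=\big(\tfrac12y^TAy+w\cdot y\big)\circ q_0,\qquad F(w)=\log q_0\big[e^{y^TAy/2+w\cdot y}\big].$$
The function $F$ is strictly convex and tends to infinity with $|w|$. Its minimizer $w_J$ gives the unique field $q_J$ in this family with $q_J[y]=0$, and
$$D(q_J\,\|\,q^w)=F(w)-F(w_J).$$
We write $\operatorname{Var}_j$ for the conditional variance given all letters except $\omega_j$. The goal of this section is

**Proposition 3.1.** *Let $J$ be admissible with shift $\alpha$.*

*(1) There is a negligible $\zeta$ such that for every $G:\Omega\to\mathbf R$,*
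$$\operatorname{Var}_{q_J}G\le C\sum_jq_J[\operatorname{Var}_jG]+\zeta\max G^2.\tag{3.2}$$

*(2) In time polynomial in $n$, $1/\alpha$ and $1/\varepsilon$ one can, with probability at least $1-\varepsilon$, find $w$ with $F(w)-F(w_J)\le\varepsilon$ and sample $q^w$ to within $\varepsilon$ in total variation.*

We use three standard facts. In the first two, $\mu$ is a density proportional to $e^{-U}$.

* If $\nabla^2U\succeq H\succ0$ for a fixed matrix $H$, then $\operatorname{Var}_\mu G\le\mu[\nabla G^TH^{-1}\nabla G]$. Moreover, $\mu(G\ge\mu[G]+t)\le e^{-t^2/2}$ whenever $G$ is 1-Lipschitz for the norm $|x|_H=(x^THx)^{1/2}$ [2, 16].
* If $cI\preceq\nabla^2U\preceq I$, the Langevin algorithm started near the mode samples $\mu$ to within $\varepsilon$ in total variation. The number of gradient evaluations is polynomial in the dimension and $1/\varepsilon$ [6].
* Apply $N$ steps of projected gradient descent to a convex function on a convex set of diameter $d$. If the gradient estimates have norm at most $B$ and error at most $e$, then with step size $d/(B\sqrt N)$ the average iterate is within $dB/\sqrt N+de$ of the minimum.

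*3.1 A log-concave substitute.* Let $g$ be a standard Gaussian vector in $\mathbf R^{nk}$, and put $u=A^{1/2}g+w$. The Hubbard-Stratonovich identity gives
$$e^{F(w)}=\mathbf E\exp\sum_iL_i(u_i).$$
It also shows how to sample $q^w$. Draw $g$ from the density
$$\nu_w(g)\propto\exp\Big(-\tfrac12|g|^2+\sum_iL_i(u_i)\Big),$$
and then draw the letters independently, with $\omega_i$ distributed as $(u_i\cdot y_i)\circ\pi_i$.

The density $\nu_w$ need not be log-concave, so we alter $L_i$ away from the origin. Fix $\eta=\delta/6$ and a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$\hat L_i(x)=\tfrac12|x|^2+\chi(|x|/\rho)\big(L_i(x)-\tfrac12|x|^2\big).$$
By Taylor's theorem the second term has Hessian of norm at most $C\rho$. Choose the constant $\rho$ so that
$$(1-\eta)I\preceq\nabla^2\hat L_i\preceq(1+\eta)I.$$
Let $\mu_w$ and $\hat F(w)$ be obtained from $\nu_w$ and $F(w)$ by replacing each $L_i$ with $\hat L_i$. Then $\nu_w=\Delta\circ\mu_w$, where
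$$\Delta(g)=\sum_i(L_i-\hat L_i)(u_i).$$
The Hessian of $-\log\mu_w$ is at most $I$ and at least
$$H=I-(1+\eta)A\succeq\tfrac\delta2I.$$

The next lemma is the step that uses the exact value of $\theta_i$.

**Lemma 3.2.** *There is a constant $\rho'>0$ such that, if $|\mu_w[u_i]|\le\rho'/2$ for every $i$, then*
$$\mu_w[e^{(1+\delta/4)\Delta}]\le C,$$
*and $\mu_w[\,|e^\Delta-1|\,]$ is negligible.*

*Proof.* Put $d_i=\theta_i^{-1}-1+2\eta$. The difference $L_i-\hat L_i$ vanishes for $|x|\le\rho$. By Lemma 2.1 it is everywhere at most $\frac12(d_i-\eta)|x|^2$. The $d_i$ are bounded, so there is a constant $\rho'\in(0,\rho)$ with $d_i-\eta\le d_i(1-\rho'/\rho)^2$ for all $i$. Consequently
$$\Delta\le\tfrac12\Phi^2,\qquad\text{where}\quad\Phi(g)=\Big(\sum_id_i\,(|u_i|-\rho')_+^2\Big)^{1/2},$$
and $\Delta=0$ wherever $\Phi=0$.

By the triangle inequality, $|\Phi(g)-\Phi(g')|^2$ is at most the quadratic form in $g-g'$ with matrix
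$$A^{1/2}\Theta^{-1}A^{1/2}-(1-2\eta)A.$$
Condition (3.1) bounds this matrix by
$$(1-\delta)I-(1-2\eta)A=H-\delta I+3\eta A\preceq H-\tfrac\delta2I\preceq\big(1-\tfrac\delta2\big)H.$$
Thus $\Phi$ has Lipschitz constant at most $\sqrt{1-\delta/2}$ for $|\cdot|_H$.

The diagonal blocks of $A$ are $\alpha I$, so each coordinate of $u$ has Lipschitz constant at most $\sqrt{2\alpha/\delta}$ for the same norm. Concentration and the hypothesis on the means give
$$\mu_w(\Phi>0)+\mu_w[\Phi^2]\le Cne^{-c/\alpha},$$
which is negligible. In particular $\mu_w[\Phi]\le1$, and so
$$\mu_w(\Phi\ge1+t)\le e^{-t^2/(2-\delta)}.$$
Let $\gamma=1+\delta/4$. Since $\gamma/2<1/(2-\delta)$, integration gives $\mu_w[e^{\gamma\Phi^2/2}]\le C$. This proves the first claim. By Hölder's inequality,
$$\mu_w[\,|e^\Delta-1|\,]\le\mu_w\big[e^{\Phi^2/2}\mathbf 1_{\Phi>0}\big]\le C\,\mu_w(\Phi>0)^{1-1/\gamma},$$
which is negligible. □

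*3.2 The linear weights.* We now show that Lemma 3.2 applies near $w_J$. Write $\nabla\hat L(u)$ for the vector with blocks $\nabla\hat L_i(u_i)$. Differentiation gives
$$\nabla\hat F=\mu_w[\nabla\hat L(u)],\qquad\nabla^2\hat F=\mu_w[\nabla^2\hat L(u)]+\operatorname{Cov}_{\mu_w}\nabla\hat L(u).$$
The variance inequality shows that $(1-\eta)I\preceq\nabla^2\hat F\preceq CI$. Let $\hat w$ be the minimizer of $\hat F$.

**Lemma 3.3.** *The hypothesis of Lemma 3.2 holds whenever $|w-\hat w|\le\sqrt\alpha$. Moreover $|w_J-\hat w|\le\sqrt\alpha/4$.*

*Proof.* Integration by parts gives $\mu_w[g]=A^{1/2}\nabla\hat F(w)$, so
$$\mu_w[u]=w+A\nabla\hat F(w).\tag{3.3}$$
At $w=\hat w$ the mean of $u$ is $\hat w$ and the mean of $\nabla\hat L(u)$ is zero. Therefore
$$(1-\eta)|\hat w_i|\le|\nabla\hat L_i(\hat w_i)|\le(1+\eta)\,\mu_{\hat w}[\,|u_i-\hat w_i|\,]\le C\sqrt\alpha.$$
If $|w-\hat w|\le\sqrt\alpha$, then (3.3) gives $|\mu_w[u]-\hat w|\le C\sqrt\alpha$. The first claim follows because $\alpha$ is small.

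On this ball $F-\hat F=\log\mu_w[e^\Delta]$ is negligible in absolute value. On the sphere $|w-\hat w|=\sqrt\alpha/4$ we have $\hat F(w)\ge\hat F(\hat w)+c\alpha$, and hence $F(w)>F(\hat w)$. The convex function $F$ has its minimum inside this sphere. □

*Proof of Proposition 3.1.* For (1), take $w=w_J$. Draw $g$ from $\mu_w$, and draw the letters given $g$ as before. Let $v_j$ be the variance of $G$ given $g$ and all letters except $\omega_j$. Since the letters are independent given $g$,
$$\operatorname{Var}(G\mid g)\le\sum_j\mathbf E[v_j\mid g].$$
The gradient of $\mathbf E[G\mid g]$ with respect to $u_j$ is $\operatorname{Cov}(G,y_j\mid g)$. By conditional independence and the Cauchy-Schwarz inequality, its squared norm is at most $C\,\mathbf E[v_j\mid g]$. The variance inequality for $\mu_w$ and the bound $\|A\|\le1$ now give
$$\operatorname{Var}G\le C\sum_j\mathbf E\,v_j.$$
By Lemmas 3.2 and 3.3, replacing $\mu_w$ with $\nu_w$ changes each side by a negligible multiple of $\max G^2$. After this replacement the letters have law $q_J$, and $\mathbf E\,v_j\le q_J[\operatorname{Var}_jG]$ because further conditioning reduces expected variance. This proves (3.2).

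For (2), we can sample $\mu_w$ for any $w$, and so estimate $\nabla\hat F(w)$ by averaging. Gradient descent on $\hat F$ finds a point $w'$ within $\sqrt\alpha/4$ of $\hat w$. The ball of radius $\sqrt\alpha/2$ about $w'$ contains $w_J$, and Lemma 3.2 applies throughout it.

For $w$ in this ball, draw $g$ from $\mu_w$ and accept it with probability $\min(1,e^\Delta/B)$, where $B\ge1$. The acceptance rate is at least $1/(2B)$. The accepted law differs from $\nu_w$ in total variation by at most
$$C\mu_w[(e^\Delta-B)_+]\le CB^{-\delta/4}.$$
Thus we can sample $q^w$ in polynomial time and estimate $\nabla F(w)=q^w[y]$. Projected gradient descent on the ball gives the required $w$. □

## 4. Parameter Estimation

In this section we prove Theorem 2.2. We first compute the correlation matrix of an admissible field. We then show that one such field matches the data, and describe how to find it.

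*4.1 Linear response.* Let $R_J=q_J[yy^T]$. Since $q_J[y]=0$, the marginals of $q_J$ are the $\pi_i$, and the diagonal blocks of $R_J$ are the identity. Put
$$\tau^2=\alpha^2+\max_i\sum_j\|J_{ij}\|^2.$$
This is at most $\alpha^2+k\alpha$, because $(J^2)_{ii}\preceq(A^2)_{ii}\preceq A_{ii}=\alpha I$.

**Proposition 4.1.** *If $J$ is admissible, then $\|R_J^{-1}-(I-J)\|\le C\tau^2$.*

*Proof.* Write $q=q_J=q_{J,h}$ and $b=Jy$. Given the other letters, $y_i$ has mean and covariance
$$\phi_i=\nabla L_i(h_i+b_i),\qquad S_i=\nabla^2L_i(h_i+b_i).$$
Let $S$ be the block diagonal matrix of the $S_i$, and let $\bar S=q[S]$. All matrix errors below are in operator norm.

Applying (3.2) to linear functions gives $\|R_J\|\le C$. Hence $q[\,|b_i|^2]\le C\tau^2$. Both $\phi_i$ and $S_i$ are Lipschitz functions of $b_i$, so their variances are at most $C\tau^2$. The law of total variance gives $I=\bar S_i+\operatorname{Cov}\phi_i$. Thus
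$$\bar S=I+O(\tau^2),\qquad q[\,\|S_i-I\|^2]\le C\tau^2.\tag{4.1}$$

Now decompose
$$(I-J)y=r+e,\qquad r=y-\phi,\quad e=\phi-b.$$
Both $r$ and $e$ have mean zero. We estimate their second moments in turn.

Conditioning on all letters except $\omega_i$ shows that $q[ry^T]=\bar S$ and $q[r_ir_i^T]=\bar S_i$. For $j\ne i$ it gives $q[r_ir_j^T]=-q[r_i\phi_j^T]$. Expand $\phi_j$ to first order in $y_i$ about the point $y_i=\phi_i$. The remainder is $O(\|J_{ij}\|^2)$, and the Hessian of $L_j$ at the expansion point differs from $S_j$ by $O(\|J_{ij}\|)$. Therefore
$$q[r_ir_j^T]=-q[S_iJ_{ij}S_j]+O(\|J_{ij}\|^2).$$
The errors have row and column sums $O(\tau^2)$, so
$$q[rr^T]=\bar S-q[SJS]+O(\tau^2).$$
Here $q[SJS]=\bar SJ\bar S+q[(S-\bar S)J(S-\bar S)]$. The last term is $O(\tau^2)$, since $\|J\|\le1$ and $q[\,|(S-\bar S)z|^2]\le C\tau^2$ for every unit vector $z$. We obtain
$$q[rr^T]=I-J+O(\tau^2).\tag{4.2}$$

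Next let $G=z\cdot e$ with $|z|=1$. The derivative of $e_i$ with respect to $b_i$ is $S_i-I$. A change of the letter $\omega_j$ therefore changes $G$ by at most
$$C\,\big|\big(J(S-I)z\big)_j\big|+C\sum_i|z_i|\,\|J_{ij}\|^2.$$
The sum over $j$ of the squares of these bounds is at most $C|(S-I)z|^2+C\tau^4$. Also $\max G^2\le Cn$. By (3.2) and (4.1),
$$q[ee^T]=O(\tau^2).\tag{4.3}$$

Finally, expanding $e=(I-J)y-r$ gives
$$q[ee^T]=(I-J)R_J(I-J)-(I-J)\bar S-\bar S(I-J)+q[rr^T].$$
Together with (4.1)–(4.3), this yields
$$(I-J)R_J(I-J)=I-J+O(\tau^2).$$
Since $\delta I\preceq I-J\preceq2I$ and $\tau$ is small, the proposition follows. □

*4.2 Matching the data.* For a symmetric matrix $X$, let $X^\circ$ be obtained by setting its diagonal blocks to zero. Note that $\|X^\circ\|\le2\|X\|$.

*Proof of Theorem 2.2(1).* Put $B=I-R^{-1}$ and $J_0=B^\circ$. By (2.2),
$$-2aI\preceq B\preceq(1-\delta)\Theta.$$
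Since $(R^{-1})_{ii}\succeq(R_{ii})^{-1}=I$, the diagonal blocks of $B$ lie between $-2aI$ and $0$. Hence
$$B\preceq J_0\preceq B+2aI.\tag{4.4}$$
In particular $0\preceq J_0+2aI\preceq2I$. It follows that
$$(J_0^2)_{ii}\preceq\big((J_0+2aI)^2\big)_{ii}\preceq4aI.$$

For a constant $K\ge2$ to be chosen, let
$$\mathcal J=\{J\text{ hollow}:\ \|J-J_0\|\le Ka\}.$$
If the constant $c$ in the theorem is small in terms of $K$, then (4.4) shows that every $J\in\mathcal J$ is admissible with shift $\alpha=2Ka$, with $\delta/2$ in place of $\delta$. For these matrices $\tau^2\le C(a+K^2a^2)$.

Define
$$\Psi(J)=J_0+\big(R_J^{-1}-I+J\big)^\circ.$$
This map is continuous, since $w_J$ depends continuously on $J$ by the implicit function theorem. By Proposition 4.1,
$$\|\Psi(J)-J_0\|\le C'(a+K^2a^2),$$
where $C'\ge1$ does not depend on $K$. Take $K=2C'$, and then take $c$ small enough that $K^2a\le1$. Now $\Psi$ maps the compact convex set $\mathcal J$ into itself, and Brouwer's theorem gives a fixed point $J$.

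At this point $(R_J^{-1})^\circ=-J_0=(R^{-1})^\circ$. Thus $R^{-1}-R_J^{-1}$ is block diagonal, while $X=R_J-R$ is hollow. Therefore
$$0=\operatorname{tr}\big(X(R^{-1}-R_J^{-1})\big)=\operatorname{tr}\big(XR_J^{-1}XR^{-1}\big).$$
The right side is the squared Frobenius norm of $R_J^{-1/2}XR^{-1/2}$, so $X=0$. By (2.1), $q_J=q_\star$. Finally $\|J-B\|\le(K+2)a$. □

*4.3 The algorithm.* Enlarging $a$ preserves (2.2), so we may take $a=c/\log n$.

**Pair Field Estimation.**

> *Initial Data:* The marginals $\pi_i$, a correlation matrix $R$ satisfying (2.2), and an accuracy $\varepsilon$.
>
> *Output:* A pair field whose divergence from $\tilde p$ is within $\varepsilon$ of the minimum.
>
> *Algorithm:*
>
> (0) Start from $J^{(0)}=(I-R^{-1})^\circ$.
>
> (1) Use Proposition 3.1 to draw approximate samples from $q_{J^{(t)}}$, and estimate $R_{J^{(t)}}-R$.
>
> (2) Subtract a small multiple of this estimate from $J^{(t)}$, and project onto $\mathcal J$ to obtain $J^{(t+1)}$.
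>
> (3) After $N$ repetitions of (1) and (2), return the average of the $J^{(t)}$, with linear weights computed by Proposition 3.1.

*Proof of Theorem 2.2(2).* The divergence $D(\tilde p\,\|\,q_{J,h})$ is jointly convex in $J$ and $h$. Its minimum over $h$ is $D(\tilde p\,\|\,q_J)$, which is therefore convex in $J$. The gradient of this function is $\frac12(R_J-R)$, and by part (1) its minimizer lies in $\mathcal J$.

Every member of $\mathcal J$ is admissible. Proposition 3.1 and Pinsker's inequality let us estimate the gradient to any inverse polynomial accuracy, with any inverse polynomial failure probability. The gradients and the diameter of $\mathcal J$ are polynomially bounded in Frobenius norm, and projection onto $\mathcal J$ is a semidefinite program. Hence polynomially many steps bring the average iterate $J$ within $\varepsilon/2$ of the minimum.

In step (3), choose $w$ with $F(w)-F(w_J)\le\varepsilon/2$. Since $\tilde p[y]=0$,
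$$D(\tilde p\,\|\,q^w)=D(\tilde p\,\|\,q_J)+F(w)-F(w_J).$$
Proposition 3.1 also supplies the sampler for $q^w$. □

*4.4 Gibbs sampling.* Under a stronger upper bound on $R$, the logarithm is unnecessary and the ordinary Gibbs sampler has a spectral gap. Let $p_i$ and $p_i'$ be the two smallest frequencies of $\pi_i$. Let $\Theta'$ have blocks $\theta_i'I$, where $\theta_i'=4p_ip_i'/(p_i+p_i')$.

**Proposition 4.2.** *Suppose that all frequencies are at least $p_0$, and that (2.2) holds with $\Theta'$ in place of $\Theta$ and with $a$ at most a small constant depending on $p_0$ and $\delta$. Then Theorem 2.2(1) holds, and the Gibbs sampler for $q_\star$ that updates a uniformly chosen vertex has spectral gap at least $c/n$.*

*Proof.* For a unit vector $z$, the Cauchy-Schwarz inequality bounds the squared range of $z\cdot y_i$ by $1/p_i+1/p_i'$. Its variance under any distribution is at most a quarter of this. Thus $\nabla^2L_i\preceq I/\theta_i'$ everywhere.

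When $0\preceq A\preceq(1-\delta)\Theta'$, it follows that $-\log\nu_w$ has Hessian at least $\delta I$ for every $w$. The proof of (3.2) applies directly to $\nu_w$ and gives $\zeta=0$. Sections 4.1 and 4.2 use the bound $\alpha\le c_1/\log n$ only through (3.2) and the smallness of $\alpha$, so they apply unchanged. Inequality (3.2) with $\zeta=0$ is the stated spectral gap. □

## 5. Hardness above the Threshold

In this section we prove Theorem 2.3. We construct training data from a graph, and show that any nearly optimal weights reveal whether the graph has a clique of a given size. Constants now depend only on $\pi$ and $\lambda$.

*5.1 Two competing states.* Use the same function $y_i$ at every vertex, with its first coordinate equal to the standardized indicator of a rarest letter. Write $L=L_i$ and $\theta=\theta(p)<1$. Let $e_1$ be the first basis vector, and put $\xi=z_*e_1$, with $z_*$ as in Lemma 2.1. Define
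$$N=\operatorname{diag}(\theta^{-1},\ \theta^{-1}+1,\ \dots,\ \theta^{-1}+1),\qquad W(z)=\tfrac12z^TNz-L(z).$$

**Lemma 5.1.** *The function $W$ vanishes at $0$ and $\xi$, and $W(z)\ge c\min(|z|^2,|z-\xi|^2)$ for all $z$.*

*Proof.* The function $W$ is the sum of the non-negative function $|z|^2/(2\theta)-L(z)$ and half the squared distance from $z$ to the first axis. By Lemma 2.1 its only zeros are $0$ and $\xi$. At these points both summands have positive semidefinite Hessians. The first Hessian is positive along $e_1$, and the second vanishes only along $e_1$, so their sum is positive definite. Since $L$ is Lipschitz, $W$ grows quadratically at infinity. Compactness finishes the proof. □

Take a graph on $r$ vertices and an integer $\kappa$ with $2\le\kappa\le r$. We may assume that $r$ is large. Form the $r\times r$ matrix with entries $3-2\kappa$ on the diagonal, $2$ on edges, and $-2r^2$ on non-edges. Let $Q$ be the direct sum of $r^{15}$ copies of this matrix. It has order $M=r^{16}$ and norm at most $2r^3$.

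Within one copy, the quadratic form takes the value $j(2j-2\kappa+1)$ on the indicator of a $j$-clique. On the indicator of any other set it is at most $-2r^2$. There are therefore two cases.

* If the graph has no $\kappa$-clique, then $\mathbf 1_S^TQ\mathbf 1_S\le-|S|$ for every set $S$.
* If it has one, then each copy contains a nonempty set $S$ with $\mathbf 1_S^TQ\mathbf 1_S=|S|$.

Put $\sigma=r^{-7}$ and $Q'=Q\otimes e_1e_1^T$, and define
$$T=(I_M\otimes N-\sigma Q')^{-1},\qquad\Sigma_0=(I-T)^{-1}.$$
As $r\to\infty$, the spectrum of $T$ lies in $[c,\theta+o(1)]$. Hence that of $\Sigma_0$ lies in $[1+c,\lambda_c(p)+o(1)]$.

*5.2 The training data.* Use $M$ groups of $s=M^{20}$ vertices each, so that $n=Ms$. For a group $\beta$, let
$$Y_\beta=s^{-1/2}\sum_{i\in\beta}y_i.$$

**Lemma 5.2.** *In polynomial time one can construct training samples with the following properties. All marginals equal $\pi$, the matrix $R$ is invariant under permutations within groups, and*
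$$\Sigma:=\tilde p[YY^T]=\Sigma_0+O(1/s).$$
*For large $r$ the spectrum of $R$ lies in $[1-n^{-1/2},\lambda]$.*

*Proof.* The rows of a Hadamard matrix and their negatives give a list of $O(M)$ vectors $v\in\{\pm1\}^{Mk}$ that is closed under negation and satisfies $\mathbf E\,vv^T=I$. Put
$$m(v)=s^{-1/2}(\Sigma_0-I)^{1/2}v.$$
Given $v$, a letter in group $\beta$ is to have density $1+m_\beta(v)\cdot y_i$ relative to $\pi$. This density is positive, and it gives $y_i$ the mean $m_\beta(v)$.

Let $d$ be a common denominator of the frequencies of $\pi$, and let $P=d^{\lceil2\log_2n\rceil}$. Round the deviations from $\pi$ to multiples of $1/P$, keeping their sum zero and keeping them odd in $v$. This changes each $m_\beta$ by $O(1/P)$.

Every prime power in the factorization of $P$ is at least $n$. Evaluating a random affine polynomial at $n$ points in each corresponding finite field gives $n$ pairwise independent variables, uniform on $P$ symbols, on a sample space of size $P^2$. Use them to generate the letters given $v$. The training set lists all $O(MP^2)$ outcomes.

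The marginals are exactly $\pi$. Let $\Gamma=\mathbf E\,mm^T$ for the rounded means. Since $P\ge n^2$, we have $s\Gamma=\Sigma_0-I+O(1/s)$. For distinct vertices $i\in\beta$ and $j\in\beta'$ we have $R_{ij}=\Gamma_{\beta\beta'}$.

On vectors that are constant within groups, $R$ therefore acts as
$$\Sigma=I+s\Gamma-(\Gamma-\Gamma^\circ)=\Sigma_0+O(1/s).$$
On the orthogonal complement it acts as $I+O(1/s)$. □

*5.3 Reading the answer from the weights.* Suppose that we are given weights whose divergence is within $1$ of the minimum. Average them over permutations within groups. By convexity and the symmetry of $R$, this does not increase the divergence. The result has the form
$$\big(\tfrac12Y^TT'Y+w\cdot Y\big)\circ q_0,$$
where the symmetric matrix $T'$ and the vector $w$ are explicit linear functions of the given weights. Its log-likelihood relative to $q_0$ is the concave function
$$\Lambda(T',w)=\tfrac12\operatorname{tr}(T'\Sigma)-\log Z(T',w),\qquad Z(T',w)=q_0\big[e^{Y^TT'Y/2+w\cdot Y}\big].$$
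The given weights thus yield a point with
$$\Lambda(T',w)\ge\sup\Lambda-1\ge-1.\tag{5.1}$$
We measure distances between points $(T',w)$ by the Euclidean norm of all their entries.

**Lemma 5.3.** *There is a constant $K$ such that, for large $r$, if the graph has no $\kappa$-clique then every point satisfying (5.1) is within distance $K$ of $(T,0)$.*

*Proof.* Let $\mathcal N$ be a ball of small constant radius about $(T,0)$ on which $cI\preceq T'\preceq(1-c)I$. On this ball,
$$Z(T',w)=\mathbf E\exp\sum_\beta sL(u_\beta/\sqrt s),\tag{5.2}$$
where $u$ is Gaussian with mean $w$ and covariance $T'$. Compare this with
$$Z_0(T',w)=\mathbf E\,e^{|u|^2/2}=\det(I-T')^{-1/2}\,e^{w^T(I-T')^{-1}w/2}.$$
For $|u|\le s^{1/12}$ the two exponents differ by $O(s^{-1/4})$. The normalized integrand of $Z_0$ is a Gaussian density in dimension $Mk$ with bounded mean and covariance. It gives mass $o(1)$ to $|u|>s^{1/12}$. Hence the region $|u|\le s^{1/12}$ contributes $(1+o(1))Z_0$ to (5.2), uniformly on $\mathcal N$.

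It follows that $\Lambda\le\Lambda_0+o(1)$ on $\mathcal N$, where
$$\Lambda_0=\tfrac12\operatorname{tr}(T'\Sigma_0)-\log Z_0.$$
By the formula for $Z_0$, the function $\Lambda_0$ is maximized at $(T,0)$ and is smaller by a positive constant on the boundary of $\mathcal N$.

We next bound the rest of the integral (5.2) at $(T,0)$. With $u=\sqrt s\,z$, the integrand is at most $C^Me^{-sV(z)}$, where
$$V(z)=\sum_\beta W(z_\beta)-\tfrac\sigma2z^TQ'z.$$
Round each $z_\beta$ to the nearer of $0$ and $\xi$, and write $z=\mathbf 1_S\otimes\xi+e$. Since there is no clique,
$$z^TQ'z\le-|S||\xi|^2+2\|Q\|\sqrt{|S|}\,|\xi||e|+\|Q\||e|^2\le-\tfrac12|S||\xi|^2+3\|Q\|^2|e|^2.$$
Now $\sigma\|Q\|^2\le4/r$, so Lemma 5.1 gives $V(z)\ge c\sigma|z|^2$. The region $|u|>s^{1/12}$ therefore contributes at most
$$(C/\sigma)^{Mk}\exp(-c\sigma s^{1/6})=o(1).$$
Since $Z_0\ge1$, we conclude that $\Lambda(T,0)=\Lambda_0(T,0)+o(1)$.

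Thus $\Lambda\le\Lambda(T,0)-c$ on the boundary of $\mathcal N$. By concavity, the loss grows at least linearly along every ray beyond that boundary. This proves the lemma. □

**Lemma 5.4.** *For large $r$, if the graph has a $\kappa$-clique then no point within distance $2K$ of $(T,0)$ satisfies (5.1).*

*Proof.* Let $(T',w)$ be such a point. On at least one of the $r^{15}$ copies, the principal block of $T'-T$ has norm at most $2Kr^{-15/2}=o(\sigma)$. Let $S$ be a $\kappa$-clique in that copy.

Let $q'$ be the product distribution with marginal $(\xi\cdot y_i)\circ\pi$ in the groups of $S$, and $\pi$ elsewhere. Both $W$ and its gradient vanish at $\xi$, so $L(\xi)=|\xi|^2/(2\theta)$ and $\nabla L(\xi)=\xi/\theta$. Consequently
$$x:=q'[Y]=\frac{\sqrt s}\theta\,\mathbf 1_S\otimes\xi,\qquad D(q'\,\|\,q_0)=\frac\theta2|x|^2.$$
On the subspace $\mathbf R^M\otimes e_1$, the matrix $T$ acts as
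$$(\theta^{-1}I-\sigma Q)^{-1}\succeq\theta I+\theta^2\sigma Q.$$
Hence $x^TTx\ge(\theta+\theta^2\sigma)|x|^2$.

Both $T'$ and the covariance of $Y$ under $q'$ have bounded norm. Jensen's inequality gives
$$\log Z(T',w)\ge\tfrac12x^TT'x+w\cdot x-\tfrac\theta2|x|^2-CM\ge c\sigma s.$$
Since $\operatorname{tr}(T'\Sigma)\le CM$, we have $\Lambda(T',w)<-1$. □

*Proof of Theorem 2.3.* Apply the supposed algorithm to the samples of Lemma 5.2, and compute $(T',w)$ from its output. By Lemmas 5.3 and 5.4, the distance from this point to $(T,0)$ is at most $K$ if there is no $\kappa$-clique, and exceeds $2K$ if there is one. This puts the clique problem in BPP, which implies $\mathrm{NP}=\mathrm{RP}$. □

## 6. Extensions and Relations to Other Approaches

In this section we compare the theorems with earlier work and indicate what they leave open.

*6.1 Complexity of parameter estimation.* Montanari [17] and Bresler, Gamarnik and Shah [5] showed that recovering weights from moments is hard in general. Singh and Vishnoi [20] related the computation of maximum entropy distributions to counting. Polynomial-time learning algorithms such as [14] assume that the data come from a field in the family, and do not compute $q_\star$ for other data.

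The closest result in spirit is that of Davies and Perkins [7], who found a sharp computational threshold for counting independent sets in terms of their prescribed density. Risteski and Vuong [19] found a computational transition for the different task of learning to generate samples from an Ising model.

*6.2 Spectral conditions on the weights.* The Gaussian decomposition and the variance argument in Section 3 follow Bauerschmidt and Bodineau [3]. Eldan, Koehler and Zeitouni [10] proved rapid mixing for $\pm1$ spins when the spectrum of the coupling matrix has width less than one. Galanis, Kalavasis and Kandiros [11] proved hardness beyond that width. Koehler, Lee and Risteski [15] allow large eigenvalues, at a cost exponential in their number.

Theorem 2.2 covers fields outside these conditions. For two letters with frequencies $p<1/2$ and $1-p$, the fitted couplings of the $\pm1$ spins can have eigenvalues approaching
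$$\frac{\operatorname{artanh}(1-2p)}{1-2p}.$$
This exceeds one and is unbounded as $p\to0$. Independent groups of logarithmic size give on the order of $n/\log n$ such eigenvalues. What keeps these fields tractable is that their marginals are prescribed by the data.

*6.3 Mean field learning.* The formula $J\approx I-R^{-1}$ is the linear response rule of Kappen and Rodríguez [12]; see also Tanaka [21]. Theorem 2.2(1) bounds its error for every data set satisfying (2.2). Sub-Gaussian constants play a related part in the second moment analysis of spiked random matrices [18]. The reduction to two values in Lemma 2.1 is a familiar device, used for example in [9].

*6.4 Extensions.* Our results concern the complete family of pair features. They do not cover the sparse families visited by greedy induction, conjunctions of higher order, or tied weights. We also do not know whether the threshold persists when the lower bound $1-c/\log n$ is replaced by a constant; Proposition 4.2 removes the logarithm only under a stronger upper bound. The difficulty is that with a constant lower bound, a small positive fraction of the vertices may leave the region where $\hat L_i=L_i$. The comparison in Lemma 3.2 would then have to be made locally.
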